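# Packet filter placement with imperfect security: optimal traceback on power-law random networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A route-based packet filter discards packets whose declared source is inconsistent with the routing. Simulations have long suggested that, on power-law networks, a partial deployment confines the origin of each surviving spoofed packet to a short list of suspects. We study how short this list can be when a fraction $p$ of the nodes is filtered. The setting is a Chung–Lu random network with $n$ nodes, degree exponent $\tau$, and consistent shortest-path routing. For $2<\tau<3$, every fixed $p>0$ suffices for polylogarithmically many suspects. In this range of $\tau$, when $p\to0$ with $p=n^{-o(1)}$, we find the logarithm of the optimum to first order, including its constant, and attain it with linear-size filter tables. For fixed $p$ and maximal filters, we express the polylogarithmic exponent through a nonbacktracking spectral radius, up to an arbitrarily small change in $p$, and locate a threshold at the size of a minimum feedback vertex set. In contrast, on supercritical networks with $\tau>3$, including Erdős–Rényi networks, every placement leaves $n^{1-\varepsilon}$ suspects for some packet once $p$ is small enough. All results hold with high probability.

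*Keywords:* Combinatorial optimization; Route-based packet filtering; IP traceback; Power-law random graph; Feedback vertex set

## 1. Introduction

The victim of a denial of service attack usually cannot trust the source addresses of the packets it receives. Route-based filtering, proposed by Park and Lee [15], lets selected nodes discard any packet that arrives on a link its declared source would not have used. Some forged packets survive. However, only certain origins can deliver a given address to a given victim, so the victim obtains a list of suspects.

In the simulations of [15], filters on fewer than 20% of the Internet's autonomous systems reduced this list to a handful of sites. Park and Lee attributed the effect to the power-law structure of the Internet [9].

Armbruster, Smith and Park [2] studied the placement of filters as an optimization problem under *perfect security*, where no forged packet may survive. When all pairs communicate, they showed that one must filter every transit node and a vertex cover of the remaining network. They observed that these results cannot be compared directly with the experiments. They also proposed three objectives for imperfect security: the total number of attacks, the number of attacks from one node, and the number of suspects, which they singled out as perhaps the most useful. To our knowledge, it has remained unproved whether a small deployment gives short lists in large networks, and whether the power law is responsible.

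We answer these questions for Chung–Lu random networks with degree exponent $\tau$ under consistent shortest-path routing. Let $K^*(p)$ be the length of the longest suspect list under the best placement of $pn$ filters. The following statements hold with high probability.

First, if $2<\tau<3$ and $1/n\le p\to0$, then (Theorem 8)

$$\log K^*(p)=\frac{2(3-\tau)}{(\tau-1)\,|\log(\tau-2)|}\,\log\frac1p\;\log\frac{\log n}{\log(1/p)}+O\Big(\log\frac1p+\log\log n\Big).\tag{1}$$

The upper bound uses the weaker, semi-maximal filters of [2,15]. The lower bound holds for every placement, even if the filters recognize all forgeries. After normalization, the same formula holds for the other two objectives.

Second, if $2<\tau<3$ and $p>0$ is fixed, then $K^*(p)$ is at most polylogarithmic. For maximal filters, and up to an arbitrarily small change in $p$, its exponent is determined by the least nonbacktracking spectral radius obtainable by deleting $pn$ nodes (Theorem 12). In particular, the threshold for lists of length $O(\log\log n)$ is the size of a minimum feedback vertex set (Corollary 13).

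Third, if $\tau>3$ and the network is supercritical, then for every $\varepsilon>0$ there is a $p>0$ with $K^*(p)\ge n^{1-\varepsilon}$ (Theorem 14). Thus a power law alone is not enough. The behavior changes at $\tau=3$, where the degree variance becomes finite.

The nearest mathematical work concerns the deletion of hubs [4,8,11]. There, paths are recomputed after the deletion, and a giant component survives a small deletion. Here the routes continue to pass through the filters, and we must count the original shortest paths that an optimally chosen set can intercept.

That hubs meet most long shortest paths is the basis of distance labeling and compact routing schemes for power-law graphs [5,13]. Our distance estimates adapt arguments from [6,7], and one counting step uses the bunches and clusters of Thorup and Zwick [16]. Minimizing the nonbacktracking spectral radius was proposed for network fragmentation by Morone and Makse [14]. The relation between fragmentation and feedback vertex sets appears in [12].

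Section 2 defines the problem and gives two general lemmas. Sections 3 and 4 treat power-law networks with vanishing and fixed budget fractions, and Section 5 treats finite degree variance. Section 6 lists what remains open.

## 2. Problem description

### 2.1. Network model

Fix $\tau\in(2,\infty]$ and $\theta>0$. Node $i\in N=\{1,\dots,n\}$ has weight $w_i=\theta(n/i)^{1/(\tau-1)}$, and $W=\sum_iw_i=\Theta(n)$. The network $G$ contains each edge $ij$ independently with probability $\min\{1,w_iw_j/W\}$ [6]. The case $\tau=\infty$ is the Erdős–Rényi graph. Every edge provides an arc in each direction.

We write dist for distance in $G$, and *whp* for "with probability tending to one as $n\to\infty$". Logarithms are natural, $n$ is large, and $c,C$ denote positive constants that may change from line to line.

The communication set $\mathcal C$ consists of the ordered pairs of distinct nodes in the same component. A *shortest-path routing* assigns to each $(o,d)\in\mathcal C$ a nonempty set $R(o,d)$ of shortest paths, called routes. It is *consistent* if each pair has one route and every subpath of a route is a route. Breaking ties by a small generic perturbation of the edge lengths gives a consistent routing.

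Our upper bounds hold simultaneously for all consistent routings. Our lower bounds hold simultaneously for all shortest-path routings.

An *attack* is a triple $(o,s,d)$ with $o\ne s$ and $(o,d),(s,d)\in\mathcal C$, in which $o$ sends $d$ a packet bearing the address $s$. A filter sees $s$, $d$, and the arc on which the packet arrives. We consider three types, in increasing order of strength.

- A *semi-maximal* filter accepts the packet only if the arc lies on some route that starts at $s$. Its table is indexed by the source alone.
- A *maximal* filter accepts it only if the arc lies on a route in $R(s,d)$.
- An *ideal* filter accepts no forged packet.

The first two are those of [2,15]. The third bounds what any test performed at the filter nodes could achieve.

Given a set $H\subseteq N$ of filter nodes, an attack *succeeds* if $o\notin H$ and every filter on some route in $R(o,d)$ accepts the packet. Adding or strengthening filters never creates a successful attack.

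### 2.2. Optimal filter placement

Let $S(s,d)$ be the set of origins $o$ for which $(o,s,d)$ succeeds. As in [15], a victim $d$ that sees the address $s$ has the suspect list $S(s,d)\cup\{s\}$. We measure the three objectives by

$$\begin{aligned}K(H)&=1+\max_{s,d}|S(s,d)|,\\ K_{\rm out}(H)&=1+n^{-1}\max_o|\{(s,d):o\in S(s,d)\}|,\\ K_{\rm all}(H)&=1+n^{-2}\sum_{s,d}|S(s,d)|.\end{aligned}$$

Note that $K_{\rm all}\le\min\{K,K_{\rm out}\}$. A star denotes the minimum over $|H|\le pn$, as in $K^*(p)$.

Call a rooted subtree of $G$ *admissible* if its paths to the root are shortest paths of $G$ and each filter node in it has at most one child.

**Lemma 1.** *Under consistent routing and any filter type, every nonempty $S(s,d)$ is contained in an admissible tree whose root is not a filter.*

**Proof.** By consistency, the routes from $S(s,d)$ to $d$ form a tree rooted at $d$. Suppose that $u$ is a child of a filter $v$. Then $v$ accepts $s$ on the arc $(u,v)$, so this arc lies on a route from $s$. It is therefore the last arc of the route from $s$ to $v$, which determines $u$.

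The tree is thus admissible. As long as the root is a filter, delete it and make its only child the root. No member of $S(s,d)$ is lost. □

For lower bounds, call $(o,d)$ *exposed* if $G$ has a unique shortest path from $o$ to $d$ and this path, including its ends, avoids $H$. Every attack $(o,s,d)$ then succeeds. If $k$ exposed pairs share a destination, taking $s$ to be one of their origins shows that $K(H)\ge k$.

A walk is *nonbacktracking* if it never reverses its preceding step. Walks and paths are counted with their direction. A path is *bypassed* if it is not the unique shortest path of $G$ between its ends.

**Lemma 2.** *Fix $U\subseteq N$, an integer $L\ge1$, and $\lambda\ge\max\{1,\sum_{i\in U}w_i^2/W\}$. Let $Z$ be the set of nodes on cycles of $G[U]$ of length at most $L$.*

*(i) $\mathbb E|Z|\le L\lambda^L$.*

*(ii) If $\Pr(\operatorname{dist}(x,y)\le L)\le q$ for all distinct $x,y\in U$, then the expected number of bypassed paths of length $L$ in $G[U]$ is at most $|U|\lambda^LL^2q$.*

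*(iii) For every $H$, the nonbacktracking walks of length $L$ in $G[U\setminus(H\cup Z)]$ are paths, and those that are not bypassed give distinct exposed pairs.*

**Proof.** Summing products of edge probabilities, the expected number of rooted cycles of length $k$ is at most $\lambda^k$. This gives (i). Likewise, the expected number of paths of length $L$ is at most $(\sum_{i\in U}w_i)^2\lambda^{L-1}/W$, which is at most $|U|\lambda^L$ by Cauchy–Schwarz.

If a path $P$ is bypassed, then two distinct nodes of $P$ are joined by a path of length at most $L$ that uses no edge of $P$. This event is independent of the presence of $P$ and has probability at most $\binom{L+1}2q\le L^2q$. This gives (ii).

Finally, a nonbacktracking walk of length $L$ that repeats a node contains a cycle of length at most $L$. This gives (iii). □

## 3. Power-law networks with small budgets

In Sections 3 and 4 we assume $2<\tau<3$, and put

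$$\alpha=\tau-2,\qquad T(x)=\frac{\log(\log n/\log x)}{\log(1/\alpha)},\qquad D=\frac{2\log\log n}{\log(1/\alpha)}.$$

Constants in this section depend only on $\tau$ and $\theta$. For $u\ge\theta$, the definition of the weights and comparison with an integral give

$$|\{i:w_i\ge u\}|=\lfloor n(\theta/u)^{1+\alpha}\rfloor,\qquad \frac1W\sum_iw_i\min\{w_i,u\}\le C_0u^{1-\alpha}.\tag{2}$$

Let $\Psi(p)$ be the main term of (1), and let $\mathcal E=\log(1/p)+\log\log n$. If $p\to0$ and $\Delta=\Theta(p^{-1/(1+\alpha)})$, then

$$2(1-\alpha)T(\Delta)\log\Delta=\Psi(p)+O(\mathcal E).\tag{3}$$

The left side explains the formula. Once the nodes of weight above $\Delta$ are filtered, the remaining paths multiply by about $\Delta^{1-\alpha}$ per step. After about $2T(\Delta)$ such steps they cease to be routes, because a path through the hubs is shorter.

### 3.1. A filter placement

Let $\Delta\to\infty$ with $\Delta\le n^{1/4}$, and put $M=\lceil\Delta\rceil$. A node is *heavy* if its weight is at least $\Delta$, and *light* otherwise. We first bound the length of routes, apart from two small neighborhoods of their ends.

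**Lemma 3.** *There are an integer $t\le2T(\Delta)+O(1)$, a random set $X$ with $\mathbb E|X|\le n\exp(-\Delta^c)$, and integers $0\le a(v)\le M$ for $v\notin X$, with the following properties.*

*(i) The ball $Q(v)$ of radius $a(v)$ about $v$ has at most $M$ nodes.*

*(ii) If $u,v\notin X$ lie in the same component, then $\operatorname{dist}(u,v)\le a(u)+a(v)+t$.*

**Proof.** If the component of $v$ has a heavy node, let $h(v)$ be the distance from $v$ to the nearest one, and set $a(v)=\max\{h(v)-2,0\}$. Otherwise, let $a(v)$ be the largest distance from $v$ within its component. In both cases $|Q(v)|\ge a(v)+1$.

Put $v$ in $X$ if $|Q(v)|>M$. In that event, the first $M$ nodes of a breadth-first search from $v$ in the light subgraph have no heavy neighbor. Given the light subgraph, (2) bounds the probability of this by

$$(1-\theta\Delta/W)^{cMn\Delta^{-1-\alpha}}\le\exp(-c\Delta^{1-\alpha}).$$

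Next we connect heavy nodes to the nodes of weight at least $\sqrt W$, which form a clique. Put $\beta=(1-\alpha)/(2-\alpha)$ and

$$u_k=\min\big\{\sqrt W,\ \Delta^{\beta(\alpha^{-k}+k+1/(1-\alpha))}\big\}.$$

Then $u_0=\Delta$, and the first index $k_0$ with $u_{k_0}=\sqrt W$ satisfies $k_0\le T(\Delta)+O(1)$. For $k<k_0$ we have $u_ku_{k+1}^{-\alpha}\ge\Delta^{\beta(1-\alpha)(k+1)}$.

Start at a heavy node. At stage $k$, the current node has weight at least $u_k$. If its weight is at least $u_{k+1}$, stay there. Otherwise move to its lowest-numbered neighbor of weight at least $u_{k+1}$, and fail if there is none.

No pair is examined twice, since the current node is the lighter end of each examined pair and its weight increases with every move. As $\sqrt W\le w_1$, (2) supplies at least $cnu_{k+1}^{-1-\alpha}$ candidates. Each is adjacent to the current node with probability at least $u_ku_{k+1}/W$. The probability of failure is therefore at most

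$$\sum_{k\ge0}\exp\big(-c\Delta^{\beta(1-\alpha)(k+1)}\big).$$

Put $v$ in $X$ also if this procedure fails from the heavy node nearest to $v$, with ties broken by number. That node is determined by the pairs with a light end, whereas the procedure examines only pairs of heavy nodes. The same probability bound thus applies, and $\mathbb E|X|\le n\exp(-\Delta^c)$.

Property (ii) holds with $t=2k_0+5$. In a component with a heavy node, join $u$ to $v$ through the clique. In any other component, $\operatorname{dist}(u,v)\le a(u)$. □

A semi-maximal filter may let one branch of an admissible tree pass through it. Counting the paths that avoid all filters is therefore not enough. The next lemma shows that these surviving branches cost only a constant factor per step. Put $g=6C_0\Delta^{1-\alpha}$.

**Lemma 4.** *There is a random set $X'$ with $\mathbb E|X'|\le2^{1-g}n$ such that the following holds. If $H$ contains $X'$ and all heavy nodes, then for every $k\ge0$, each admissible tree has at most $(4\Delta/\theta)(4g)^k$ nodes of depth at most $k$.*

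**Proof.** From a light node $u$, run a breadth-first search that records heavy nodes but does not expand them. Let $V_j$ be its $j$th layer, and put

$$y_j=\sum_{v\in V_j}\min\{w_v/\Delta,1\}.$$

Given the earlier layers, each undiscovered node $v$ joins $V_j$ independently, with probability at most $w_v\Delta y_{j-1}/W$. By (2), the conditional mean of $y_j$ is at most $gy_{j-1}/6$.

A sum $Y$ of independent $[0,1]$-valued variables satisfies $\Pr(Y\ge x)\le2^{-x}$ whenever $x\ge6\,\mathbb EY$. Since $y_0\le1$, the probability that $y_j>g^j$ for some $j$ is at most $\sum_{j\ge1}2^{-g^j}\le2^{1-g}$. Let $X'$ consist of the light nodes $u$ for which this happens. For every other light $u$, the layer $V_j$ has at most $(\Delta/\theta)g^j$ nodes, of which at most $g^j$ are heavy.

We prove the bound $\Phi(k)=(4\Delta/\theta)(4g)^k$ by induction on $k$. The case $k=0$ is clear. If the root is a filter, the count is at most $1+\Phi(k-1)\le\Phi(k)$.

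Otherwise the root $u$ is light and lies outside $X'$. A node of depth $j$ with no heavy proper ancestor belongs to $V_j$, because tree paths are shortest paths. Every other node lies below a heavy node of this kind, and the subtree below any node is admissible. The count is thus at most

$$\frac\Delta\theta\sum_{j=0}^kg^j+\sum_{j=1}^kg^j\,\Phi(k-j)\le\Big(\frac12+\frac13\Big)\Phi(k).\qquad\square$$

**Proposition 5.** *Let $n^{-1/5}\le p\to0$. Whp there is a set $H$ of at most $pn$ nodes such that semi-maximal filters on $H$ give $\log K(H)\le\Psi(p)+O(\mathcal E)$ under every consistent routing.*

**Proof.** Take $\Delta=\theta(4/p)^{1/(1+\alpha)}$, so that at most $pn/4$ nodes are heavy. Call a node *crowded* if it lies in more than $4M/p$ of the balls $Q(v)$ with $v\notin X$. By Lemma 3(i), at most $pn/4$ nodes are crowded.

Let $H$ consist of the heavy nodes, the crowded nodes, $X$, and $X'$. The last two sets have expected size $o(pn)$, so $|H|\le pn$ whp.

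Fix a nonempty $S(s,d)$, and take the tree of Lemma 1, with root $d'\notin H$. For $o\in S(s,d)$, let $x(o)$ be the ancestor $a(o)$ steps above $o$, or the root if the depth of $o$ is smaller than $a(o)$. By Lemma 3(ii), $x(o)$ has depth at most $a(d')+t$. It therefore lies at most $t$ levels below a node of $Q(d')$. By Lemma 4, $x(o)$ takes at most $M\Phi(t)$ values.

Now fix a value $x$. For an origin $o$ with $x(o)=x$, let $x'$ be the first node outside $H$ on the tree path from $x$ down to $o$. It exists because $o\notin H$. It does not depend on $o$, because each filter has at most one child. Moreover, $x'\in Q(o)$ and $x'$ is not crowded. Hence at most $4M/p$ origins have $x(o)=x$.

It follows that $|S(s,d)|\le(4M^2/p)\Phi(t)$, and so

$$\log K(H)\le t\log(4g)+O(\log\Delta)\le2(1-\alpha)T(\Delta)\log\Delta+O(\mathcal E).$$

Now apply (3). □

### 3.2. A matching bound for all placements

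**Lemma 6.** *There is a constant $C_1$ such that, if $\log n\le z\le n^{1/4}$ and $x\ne y$ have weights at most $z$, then*

$$\Pr\big(\operatorname{dist}(x,y)\le2T(z)-C_1\big)\le1/z.$$

**Proof.** Define $b_0=z$ and $b_{j+1}=(z^2b_j)^{1/\alpha}$. Solving the recurrence gives

$$\alpha^{-j}\log z\le\log b_j\le\alpha^{-j}\Big(1+\frac2{1-\alpha}\Big)\log z.$$

The largest $k$ with $b_k\le n^{1/3}$ is therefore $T(z)+O(1)$.

Run a breadth-first search from $x$ for $k$ steps, and let $W_j$ be the total weight of layer $j$. Given a history with $W_j\le b_j$, (2) bounds the mean of $\min\{W_{j+1},b_{j+1}\}$ by $C_0b_jb_{j+1}^{1-\alpha}$. By Markov's inequality, $W_{j+1}>b_{j+1}$ then has conditional probability at most $C_0z^{-2}$. The probability of reaching $y$ before any layer exceeds its bound is at most $kb_kz/W$.

If $y$ is not reached, delete the ball just found and search from $y$ for $k$ steps. The same estimate applies to the layer weights of this search. The pairs between the last layer of the first search and the nodes of the second remain unexamined. If $\operatorname{dist}(x,y)\le2k$, one of these pairs is an edge. When all layers obey their bounds, this has probability at most $(k+1)b_k^2/W$.

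In total, $\Pr(\operatorname{dist}(x,y)\le2k)=O\big((z^{-2}+n^{-1/3})\log\log n\big)$, which is at most $1/z$. □

**Proposition 7.** *There is a constant $\delta\in(0,1/5)$ such that, if $n^{-\delta}\le p\to0$, then whp every $H$ with $|H|\le pn$ satisfies $\log K_{\rm all}(H)\ge\Psi(p)-O(\mathcal E)$, for every filter type and shortest-path routing.*

**Proof.** Put $m=\lceil8pn\rceil$, $U=\{m+1,\dots,2m\}$, and $\Delta=w_{2m}$. The weights in $U$ lie in $[\Delta,2\Delta]$. Let $\lambda=4m\Delta^2/W$, so that $\lambda=\Theta(\Delta^{1-\alpha})\to\infty$. Each pair in $U$ is an edge with probability at least $\lambda/(4m)$.

Two disjoint subsets of $U$, each with at least $m/8$ nodes, are joined by at least $\lambda m/256$ edges in expectation. By the Chernoff bound and a union bound over at most $3^m$ choices, whp all such pairs of subsets are joined by at least $\lambda m/512$ edges.

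In particular, $G[U]$ has a component $U_0$ with more than $7m/8$ nodes. Otherwise, some union of components would have between $m/8$ and $7m/8$ nodes and no edge to its complement.

For a large constant $A$, set

$$z=\max\{2\Delta,(\log n)^A\},\qquad L=\lfloor2T(z)-C_1\rfloor.$$

Since $L\le D$, we may choose $A$ so that $L^2\,2048^L=o(z)$. Also $\lambda\le z\le n^\delta$. For small enough $\delta$, this gives $L\ge1$ and

$$L\log\lambda\le2T(z)\log z\le\tfrac12\log n.$$

By Lemmas 2 and 6 and Markov's inequality, whp $|Z|=o(m)$ and $G[U]$ has $o(m(\lambda/2048)^L)$ bypassed paths of length $L$. None of the events so far involves $H$.

Now let $|H|\le pn\le m/8$. The set $U_0\setminus(H\cup Z)$ has at least $m/2$ nodes, and hence spans at least $\lambda m/512$ edges. Repeatedly delete nodes of degree less than $\lambda/1024$. At least $\lambda m/1024$ edges remain, in a subgraph of minimum degree at least $\lambda/1024$. This subgraph has at least $m(\lambda/2048)^L$ nonbacktracking walks of length $L$.

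By Lemma 2(iii), at least $\frac m2(\lambda/2048)^L$ pairs in $U_0$ are exposed. Each gives a successful attack for at least $m/2$ addresses in $U_0$. Thus $K_{\rm all}(H)\ge p^2(\lambda/2048)^L$, and

$$\log K_{\rm all}(H)\ge2(1-\alpha)T(z)\log\Delta-O(\mathcal E).$$

Finally,

$$(T(\Delta)-T(z))\log\Delta=O\Big(\log\Delta\cdot\log\frac{\log z}{\log\Delta}\Big)=O(\log z)=O(\mathcal E),$$

so (3) gives the claim. □

**Theorem 8.** *Let $2<\tau<3$ and $1/n\le p=p(n)\to0$. Whp, for every consistent routing and each of the three filter types, $\log K^*(p)$, $\log K^*_{\rm out}(p)$ and $\log K^*_{\rm all}(p)$ are all*

$$\frac{2(3-\tau)}{(\tau-1)\,|\log(\tau-2)|}\,\log\frac1p\;\log\frac{\log n}{\log(1/p)}+O\Big(\log\frac1p+\log\log n\Big).$$

*The implied constant depends only on $\tau$ and $\theta$.*

**Proof.** If $p<n^{-\delta}$, then $\Psi(p)$ and all three logarithms are $O(\log n)=O(\mathcal E)$, and there is nothing to prove.

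Otherwise, Proposition 7 gives all three lower bounds, and Proposition 5 gives the upper bounds for $K$ and $K_{\rm all}$.

For $K_{\rm out}$, let $H$ be the set given by Proposition 5 with $p/2$ in place of $p$. At most $n^2K(H)$ attacks succeed, so at most $pn/2$ nodes originate more than $2nK(H)/p$ of them. Filtering these nodes as well gives $K_{\rm out}\le1+2K(H)/p$. Since $\Psi(p/2)=\Psi(p)+O(\mathcal E)$, the bound follows. □

**Remark 9.** When $p\to0$ and $p=n^{-o(1)}$, the error term is $o(\Psi(p))$. At the polynomial scale, Theorem 8 shows that for every $\varepsilon>0$ there is an $\eta>0$ such that $n^{1-\eta}$ semi-maximal filters leave at most $n^\varepsilon$ suspects. The placement of Proposition 5 can be computed in polynomial time from $G$ and the weights, without knowing the routing.

## 4. Power-law networks with fixed budget fractions

Constants may now also depend on the fixed parameters $p$, $\varepsilon$ and $\eta$.

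Apply Lemma 3 with $\Delta=\log\log\log n$. Whp $|X|=o(n)$, and $G$ has at most $W$ edges. Adding to $X$ the nodes whose degree exceeds a large constant, we obtain the following property.

**(P)** For every $\eta>0$ there are a constant $b\ge2$ and an integer $D'=(1+o(1))D$ such that whp some set $X_\eta$ of at most $\eta n$ nodes satisfies two conditions. Every node outside $X_\eta$ has degree at most $b$, and any two such nodes in the same component are within distance $D'$.

**Proposition 10.** *Let $2<\tau<3$ and fix $p>0$. Whp $K^*(p)\le(\log n)^{O(1)}$ for every consistent routing, even with semi-maximal filters.*

**Proof.** Filter $X_p$. In the tree of Lemma 1, every node has at most $b$ children, and every member of $S(s,d)$ has depth at most $D'$. Hence $|S(s,d)|\le b^{D'+1}$. □

For maximal filters we can identify the exponent. The *nonbacktracking matrix* of a graph $F$ is indexed by its arcs. Its entry in position $((u,v),(v,x))$ is 1 when $x\ne u$, and all other entries are 0. Let $\rho(F)$ be the larger of 1 and the spectral radius of this matrix. This quantity does not increase on passing to a subgraph. Define

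$$\rho^*(p)=\min_{|H|\le pn}\rho(G-H).$$

A bound on $\rho$ does not itself give a uniform bound on the number of walks. For example, a deep binary tree has $\rho=1$ and exponentially many nonbacktracking walks from its root. The next lemma removes this obstruction at small cost. Its deletion step is the shifting technique of Baker [3], applied to a generating function for walks.

**Lemma 11.** *For every $b$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. From any finite graph $F$ of maximum degree at most $b$, one can delete at most a fraction $\eta$ of the nodes so that, in the remaining graph, each node starts at most $C(\rho(F)+\eta)^L$ nonbacktracking walks of length $L$, for every $L\ge0$.*

**Proof.** All walks in this proof are nonbacktracking. Put $r=\rho(F)+\eta$, so that $1+\eta\le r\le b+1$. Define

$$Y(v)=\sum_\omega r^{-|\omega|},$$

where $\omega$ ranges over the walks from $v$ in $F$, including the walk of length zero. The sum converges because $r>\rho(F)$.

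Let $u$ and $v$ be adjacent. A walk from $v$ either begins with the step to $u$, or can be prefixed by the step from $u$. Hence $Y(v)\le(r^{-1}+r)Y(u)\le2rY(u)$. The levels $\lfloor\log_{2r}Y\rfloor$ of adjacent nodes therefore differ by at most one.

Let $k=\lceil1/\eta\rceil$, and delete the least populous residue class of levels modulo $k$. Call the remaining graph $F'$. Within each component of $F'$, the function $Y$ varies by a factor of at most $\Gamma=(2b+2)^k$.

Let $n_L(v)$ count the walks of length $L$ from $v$ in $F'$, and put $n_L=\max_vn_L(v)$. Consider the pairs $(\omega,\omega')$ in which $\omega$ is one of these walks from $v$, and $\omega'$ is a walk in $F$ from the end of $\omega$. Give each pair the weight $r^{-|\omega'|}$. The total weight is at least $n_L(v)Y(v)/\Gamma$.

Let $j\le L$ be the number of initial steps for which $\omega'$ retraces $\omega$. Cancelling these steps leaves a walk $\sigma$ from $v$ in $F$, and $|\omega'|=|\sigma|-L+2j$. Given $\sigma$ and $j$, the pair is determined by the last $j$ steps of $\omega$, for which there are at most $n_j$ choices. The total weight is thus at most $Y(v)\sum_{j\le L}r^{L-2j}n_j$.

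Comparing the two bounds, we obtain

$$n_L\le\Gamma r^L\Sigma_L,\qquad\text{where }\Sigma_L=\sum_{j\le L}r^{-2j}n_j.$$

In particular, $\Sigma_L-\Sigma_{L-1}\le\Gamma(1+\eta)^{-L}\Sigma_L$. Choose $L_0$ with $\Gamma(1+\eta)^{-L_0}\le1/2$. Since $n_j\le b^j$, for every $L$ we have

$$\Sigma_L\le(L_0+1)b^{L_0}\prod_{j>L_0}\big(1-\Gamma(1+\eta)^{-j}\big)^{-1}.$$

This bound is finite and depends only on $b$ and $\eta$. □

**Theorem 12.** *Let $2<\tau<3$ and fix $0<\varepsilon<p<1$. Whp, for every consistent routing and for maximal or ideal filters,*

$$\log\rho^*(p+\varepsilon)-\varepsilon\ \le\ \frac{|\log(\tau-2)|}{2}\cdot\frac{\log K^*(p)}{\log\log n}\ \le\ \log\rho^*(p-\varepsilon)+\varepsilon.$$

**Proof.** The middle expression equals $D^{-1}\log K^*(p)$.

We begin with the upper bound. Put $\eta=\varepsilon/2$. Filter a set attaining $\rho^*(p-\varepsilon)$, then $X_\eta$, and then the nodes that Lemma 11 deletes from what is left. The resulting set $H$ has at most $pn$ nodes. Each node of $G-H$ starts at most $Cr^L$ paths of length $L$ in $G-H$, where $1\le r\le\min\{\rho^*(p-\varepsilon)+\eta,\,b+1\}$.

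Let $o\in S(s,d)$, and let $u$ be the last node of the initial filter-free segment of its route to $d$. Either $u=d$, or the next node is a filter that accepted the packet. In both cases $u$ lies on the route from $s$ to $d$.

By (P), that route contains at most $D'+1$ nodes outside $H$. Also by (P), the segment from $o$ to $u$ has length at most $D'$. Consequently

$$|S(s,d)|\le C(D'+1)^2r^{D'}=r^De^{o(D)},$$

which proves the upper bound.

For the lower bound, let $U=\{i:i>\varepsilon n/4\}$. Its weights are bounded, so Lemma 2 applies with a constant $\lambda$. Take $z=(\log n)^A$ and $L=\lfloor2T(z)-C_1\rfloor=(1-o(1))D$. Choose the constant $A$ so large that $\lambda^LL^2=o(z)$. By Lemmas 2 and 6, whp both $|Z|$ and the number of bypassed paths of length $L$ in $G[U]$ are $o(n)$.

Put $\rho=\rho^*(p+\varepsilon)$. We may assume that $\rho>1$. Let $|H|\le pn$ and $F=G[U\setminus(H\cup Z)]$. We claim that at least $\varepsilon n/2$ nodes each start at least $\rho^L$ nonbacktracking walks of length $L$ in $F$.

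If not, delete those that do. In the remaining graph, every row sum of the $L$th power of the nonbacktracking matrix is less than $\rho^L$, so its spectral radius is less than $\rho$. But this graph is obtained from $G$ by at most $(p+\varepsilon)n$ deletions, contrary to the definition of $\rho$.

By Lemma 2(iii), at least $\varepsilon n\rho^L/4$ pairs are exposed. Hence $K(H)\ge\varepsilon\rho^L/4$. Since $\rho$ is bounded by (P), the lower bound follows. □

Let $fn$ be the size of a minimum feedback vertex set of $G$, that is, of a smallest set whose deletion leaves a forest.

**Corollary 13.** *Let $2<\tau<3$ and fix $p,\varepsilon\in(0,1)$. Whp the following hold for every consistent routing and for maximal or ideal filters.*

*(i) If $p\ge f+\varepsilon$, then $K^*(p)=O(\log\log n)$.*

*(ii) If $p\le f-\varepsilon$, then $K^*(p)\ge(\log n)^c$.*

**Proof.** For (i), filter a minimum feedback vertex set and $X_{\varepsilon/2}$. Put $k=\lceil2/\varepsilon\rceil$. Root the remaining forest, and repeatedly filter a deepest node whose current subtree has more than $k$ nodes. This uses at most $n/k$ filters and leaves components of at most $k$ nodes.

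As in the preceding proof, every member of $S(s,d)$ lies in a component of $G-H$ that meets the route from $s$ to $d$. Hence $|S(s,d)|\le k(D'+1)$.

For (ii), apply Lemma 2(i) with $U=\{i:i>\varepsilon n/8\}$ and $L=\lceil D\rceil$. Whp $|Z|=o(n)$. Let $|H|\le(p+\varepsilon/2)n$. Then $G[U\setminus(H\cup Z)]$ needs at least $\varepsilon n/4$ deletions to become a forest, so its cycle rank is at least $\varepsilon n/4$.

Its 2-core has the same cycle rank, and has at most $n/L$ components. The 2-core therefore has at least $\varepsilon n/5$ more edges than nodes, and its average degree $\bar d$ is at least $2+2\varepsilon/5$.

Alon, Hoory and Linial [1] proved that a graph with $v$ nodes, minimum degree at least two, and average degree $\bar d$ has at least $v\bar d(\bar d-1)^{j-1}$ nonbacktracking walks of each length $j\ge1$. Thus $\rho^*(p+\varepsilon/2)\ge1+2\varepsilon/5$. Apply Theorem 12 with a sufficiently small constant in place of $\varepsilon$. □

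## 5. Networks with finite degree variance

For $\tau>3$, the ratio $\nu_n=\sum_iw_i^2/W$ tends to $\nu=\theta(\tau-2)/(\tau-3)$, with $\nu=\theta$ when $\tau=\infty$. The network is *supercritical* if $\nu>1$, which is the condition for a giant component.

**Theorem 14.** *Let $3<\tau\le\infty$ and $\nu>1$. For every $\varepsilon\in(0,1)$ there is a $p>0$ such that whp every set of at most $pn$ filters leaves at least $n^{2-\varepsilon}$ exposed pairs. In particular, $K^*(p)\ge n^{1-\varepsilon}$ for every filter type and shortest-path routing.*

**Proof.** We show that a small deletion cannot appreciably reduce the growth rate of nonbacktracking walks, and then apply Lemma 2.

*Step 1: the local limit.* Put $\mu=\nu^{1-\varepsilon/4}$ and $U=\{i:i>\eta n\}$. Choose $\eta>0$ so small that $\nu'=\lim\sum_{i\in U}w_i^2/W$ exceeds $\mu$.

We use the local limit theorem for inhomogeneous random graphs [10, Chapter 3]. For each fixed radius, the empirical distribution of the balls of $G[U]$ converges in probability to that of the root's ball in a random tree. In this tree, all nodes other than the root have independent offspring numbers distributed as a variable $\xi$ of mean $\nu'$, independently of the root degree. Both $\xi$ and the root degree are mixed Poisson with bounded positive parameters, so each takes every nonnegative value with positive probability.

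Edge probabilities in $G[U]$ are $O(1/n)$, so the size of a ball of fixed radius has bounded moments of every order. By uniform integrability, the convergence extends to averages of any function of the ball that is polynomially bounded in its size.

Let $G_k$ be the size of generation $k$ in a Galton–Watson process with offspring $\xi$. Since $\nu'>1$ and $\xi$ has finite variance,

$$\kappa=\sup_k\frac{\mathbb EG_k^2}{(\mathbb EG_k)^2}<\infty.$$

*Step 2: anchors and links.* Choose an integer $A$ with $1+\sqrt{A(\kappa+1)}\le A/4$. Then choose an integer $r\ge1$ so large that

$$\zeta:=\Pr(\xi=A-1)\,(\nu')^{r-1}\ge\mu^r.$$

An *anchor* is a node of degree $A$ in $G[U]$. Whp there are $(\gamma+o(1))n$ anchors, for a constant $\gamma>0$. A *link* is an undirected path of length $r$ in $G[U]$ between two anchors. For an anchor $v$ and an incident edge $e$, let $J_{v,e}$ count the links that leave $v$ through $e$.

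In the limit tree, given that the root is an anchor, each of its $A$ counts is distributed as the number of individuals in generation $r-1$ that have exactly $A-1$ children. This variable has mean $\zeta$ and second moment at most $\kappa\zeta^2+\zeta\le(\kappa+1)\zeta^2$. The largest of the $A$ counts therefore has mean at most $\zeta\sqrt{A(\kappa+1)}$.

Put $\Lambda=\gamma A\zeta$. Whp there are $(\Lambda/2+o(1))n$ links, and

$$\sum_{v\text{ anchor}}\big(\zeta+\max_eJ_{v,e}\big)\le(\Lambda/4+o(1))n.\tag{4}$$

If $I_v$ counts the links containing $v$, then also $\sum_vI_v^2=O(n)$ whp. By Cauchy–Schwarz, we can fix $p>0$ so that whp every set of at most $2pn$ nodes meets at most $\Lambda n/8$ links.

*Step 3: walks that survive a deletion.* Delete any set of at most $2pn$ nodes, together with the links that meet it. Then repeat the following operation for as long as possible. Find an anchor $v$ that still ends a link, and an edge $e$ at $v$, such that fewer than $\zeta$ of the remaining links leave $v$ by edges other than $e$. Discard all links that end at $v$.

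Each anchor is treated at most once, at a cost of at most $\zeta+\max_eJ_{v,e}$ links. By (4), at least $(\Lambda/8-o(1))n$ links remain. Each can be continued at either end by at least $\zeta$ remaining links without backtracking.

Hence, for every positive multiple $L$ of $r$, at least $cn\zeta^{L/r}\ge cn\mu^L$ nonbacktracking walks of length $L$ avoid the deleted nodes.

*Step 4: exposed pairs.* Let $L$ be the largest multiple of $r$ not exceeding $(1-\varepsilon/2)\log_\nu n$. For distinct $x,y\in U$, counting paths in $G$ gives

$$\Pr(\operatorname{dist}(x,y)\le L)\le\frac{w_xw_y}W\sum_{k=0}^{L-1}\nu_n^k=n^{-\varepsilon/2+o(1)}.$$

Apply Lemma 2 with $\lambda=\nu_n$. Whp $|Z|=o(n)$, and at most $n^{2-\varepsilon+o(1)}$ paths of length $L$ in $G[U]$ are bypassed.

For any $H$ with $|H|\le pn$, Step 3 applied to $H\cup Z$ gives at least $cn\mu^L\ge cn^{2-3\varepsilon/4}$ walks. By Lemma 2(iii), at least $n^{2-\varepsilon}$ pairs are exposed. Some destination belongs to at least $n^{1-\varepsilon}$ of them. □

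## 6. Summary and future research

On Chung–Lu networks with consistent shortest-path routing, the value of a small deployment depends sharply on the degree exponent. For $2<\tau<3$, any fixed fraction of the nodes suffices for polylogarithmic suspect lists. As that fraction vanishes, formula (1) gives the optimum for all three objectives proposed in [2], and semi-maximal filters match ideal ones within its error term. For supercritical networks with $\tau>3$, no small deployment avoids lists of length $n^{1-\varepsilon}$. This proves, in a standard model, the dependence on topology that Park and Lee observed.

Several questions remain. We have not treated $\tau=3$, nor found the exact exponent at a fixed $p$ for semi-maximal filters or for $\tau>3$. Our results are asymptotic and do not predict list lengths on a particular measured network. Finally, inter-domain routes follow commercial policies and need not be shortest paths. The lower bounds here use shortest paths in an essential way, so policy routing may permit shorter lists with the same budget.
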